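# Mean-square stabilizability by causal feedback under quasi-colored Gaussian multiplicative noise is PSPACE-hard for a first-order plant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the Riccati theory of Li, Lu and Su for quasi-colored multiplicative noise extends beyond linear time-invariant (LTI) controllers. For a first-order plant with pole $a>1$ and any finite set $M$ of positive integers, a noise is constructed whose stabilization limit is, to any prescribed accuracy, $\log a=\frac12\alpha(M)\log(1+\sigma^{-2})$. Here $\sigma$ is the noise level, and $\alpha(M)$ is Motzkin's maximal density of a set of integers with no difference in $M$. Periodic linear controllers reach this limit, and for Gaussian noise no causal controller passes it. LTI controllers tolerate only a noise level exponentially small in the noise horizon $\tau$.

Three lower bounds follow for the fixed plant with pole 2 and Gaussian noise given by its moments. Stabilizability by causal feedback is PSPACE-hard to decide. The noise margin is NP-hard to approximate within $2^{\tau^\gamma}$ for every $\gamma<1$, although a factor $2^{\tau+1}$ is elementary. A stabilizing periodic linear controller may need period $2^{\tau^c}$ for a constant $c>0$. One correlated pair of noise gains suffices for all three.

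## 1 Introduction

Multiplicative noise is a standard model of an unreliable actuation channel. For white noise with unit mean and variance $\sigma^2$, a first-order plant with pole $a>1$ is mean-square stabilizable exactly when $\log a<\frac12\log(1+\sigma^{-2})$. A static gain reaches this limit, and nonlinear or time-varying control cannot improve it [3, 4, 5].

Li, Lu and Su [1] introduced *quasi-colored* noise, a random finite impulse response whose gains may be correlated when they act on the same input sample. For minimum-phase, left-invertible plants, they showed that one modified algebraic Riccati equation (MARE) decides stabilizability and yields the optimal controller. Multivariable stabilizability conditions were given in [2]. Both works consider only LTI controllers, and it is natural to ask what this restriction costs. Linear schemes reach the stabilization limit of an additive first-order moving average Gaussian channel for minimum-phase plants of relative degree one with one unstable pole [6]. On the other hand, periodic controllers improve gain margins [7], and nonlinear controllers help under multiplicative observation noise [8]. Hardness is known for partially observed Markov decision processes [9], for stabilization by switching [10], and for static output feedback [11]. These results use systems of growing size and a restricted set of actions or controllers.

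In this work, the plant is of first order, its state is measured exactly, and the controller is only required to be causal. We construct noises that penalize any two transmissions whose time difference lies in a prescribed set $M$. Their stabilization limit is approximately the white-noise limit multiplied by $\alpha(M)$, with a converse that covers all causal controllers when the noise is Gaussian (Theorem 1). Hence the noise level tolerated in [1] can be exceeded by a factor exponential in the horizon. However, no polynomial-time test describes the improved limit for all Gaussian noises unless P = PSPACE (Theorem 2). The construction needs one correlated pair of gains. With independent gains, LTI controllers already reach the limit (Lemma 1).

Several ideas come from earlier work. The influence of control on later estimation is the dual effect [12]. Transmission schedules under delayed interference were described as independent sets of periodic graphs in [13, 14]. The density $\alpha(M)$ is studied in [15, 16]. The labeling in Lemma 4 adapts the Sidon-set method used for circulant graphs in [17], and the reduction starts from Orlin's periodic satisfiability problem [18]. The main new step is to show that a linear Gaussian channel enforces the scheduling constraint on every causal controller.

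Section 2 formulates the problem and defines the noise. Section 3 determines its stabilization limit, and Section 4 derives the lower bounds. Section 5 gives examples and Section 6 concludes. The lemmas are proved in the appendices.

The notation follows [1] where possible. Expectation is denoted by $\mathbf E$, the $\mathcal H_2$ norm by $\|\cdot\|_2$, and the indicator of a set $S$ by $1_S$. Logarithms are natural, and intervals consist of integers.

## 2 Problem formulation

Consider the plant

$$x(k+1)=ax(k)+w(k)+u_d(k),\qquad x(0)=0,\qquad a>1. \tag{1}$$

The disturbance $w$ is i.i.d. with zero mean and unit variance. The control $u$ reaches the plant through the noise $\Delta$:

$$u_d(k)=\sum_{i=0}^{\tau}\omega(k,k-i)\,u(k-i).$$

The signals $u$ and $w$ vanish at negative times.

**Assumption 1.** The impulse responses $(\omega(k+i,k))_{i=0}^{\tau}$, $k\in\mathbb Z$, are i.i.d. and independent of $w$, with mean $(\mu_i)$ and covariance $(\beta_{ij})$.

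The measurement is $y(k)=[x(k)\ \ w(k-1)]^T$. With $w(k-1)$ regarded as a second state, the plant is minimum-phase and left-invertible, as required in [1]. Measuring $w$ only strengthens the impossibility results, and the controllers in Theorems 1 and 2 use $x$ alone.

### 2.1 Mean-square stabilizability

**Definition 1.** A *causal controller* chooses $u(k)$ as a measurable function of $y(0),\dots,y(k)$ and of a random seed independent of $(\Delta,w)$. It is *linear and $q$-periodic* if $u(k)=\sum_{l=0}^kK(k,l)y(l)$ with deterministic gains satisfying $K(k+q,l+q)=K(k,l)$. It *stabilizes* the plant if $\sup_k\mathbf E\{x(k)^2+u(k)^2\}<\infty$ for every disturbance as above.

**Definition 2.** The *noise margin* of $(\mu,\beta)$ is the supremum of all $\sigma>0$ such that some causal controller stabilizes the plant under Gaussian noise with mean $\mu$ and covariance $\sigma^2\beta$.

The following bounds are routine consequences of the predictor method and the threshold principle of [3].

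**Lemma 1.** *Suppose Assumption 1 holds and $H=\sum_i\mu_ia^{-i}\neq0$. Let $v=\sum_{i,j}\beta_{ij}a^{-i-j}$.*

*i) If $(a^{2\tau+2}-1)v<H^2$, a periodic linear controller stabilizes the plant. If $(a^2-1)v\ge H^2$, no causal controller does.*

*ii) Suppose the $\tau+1$ gains of each impulse response are independent. If $(a^2-1)\sum_i\beta_{ii}<H^2$, an LTI controller stabilizes the plant. Otherwise no causal controller does.*

**Proof.** See Appendix A.

### 2.2 A noise with one correlated pair of gains

Let $L\ge2$ and $M\subseteq\{1,\dots,L-1\}$. A set of integers is *$M$-free* if no two of its elements differ by an element of $M$. Let $\alpha_N$ be the largest size of an $M$-free subset of $[0,N)$. By subadditivity, Motzkin's density is

$$\alpha(M)=\lim_{N\to\infty}\alpha_N/N=\inf_N\alpha_N/N .$$

The multiples of $L$ show that $\alpha(M)\ge1/L$.

Call a set $S$ *$\nu$-sparse* if $|S\cap I|\le\nu(|I|+L)$ for every finite interval $I$. Every $M$-free set $S$ is $\alpha(M)$-sparse, because repeating $S\cap I$ with period $|I|+L$ gives an $M$-free set.

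Fix an accuracy $\delta\in(0,1/8]$ with $(1-\delta)^{-2}\le a$. Choose an integer $\tau$ and constants $\varepsilon,\Lambda$ such that

$$a^\tau\ge4L^2(2/\delta)^La^{10L}\delta^{-6},\qquad \varepsilon=\delta a^{-3L}/L,\qquad \Lambda=\delta a^\tau. \tag{2}$$

The noise $\Delta_M$ of level $\sigma>0$ satisfies Assumption 1 and has the gains

$$\omega(k,k)=1+\sigma\xi(k),\qquad \omega(k+i,k)=\sigma\varepsilon\eta_i(k)\ \ (i\in M),\qquad \omega(k+\tau,k)=\sigma\Lambda\xi(k). \tag{3}$$

All other gains are zero. The variables $\xi(k)$ and $\eta_i(k)$ are uncorrelated, with zero mean and unit variance. The noise is *Gaussian* if they are jointly normal. The mean system is the identity, and $\beta$ is diagonal except for $\beta_{0\tau}=\beta_{\tau0}$.

With

$$e(k)=\sigma\xi(k)u(k),\qquad n(k)=\sigma\varepsilon\sum_{i\in M}\eta_i(k-i)u(k-i),$$

the plant becomes

$$x(k+1)=ax(k)+w(k)+u(k)+e(k)+n(k)+\Lambda e(k-\tau). \tag{4}$$

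The impulse response issued at $k$ and the disturbance $w(k)$ are independent of $u(0),\dots,u(k)$ and of all earlier responses and disturbances. Hence, when $u$ is square integrable, the variables $w(k),e(k),n(k)$, $k\ge0$, are pairwise orthogonal, and

$$\mathbf E\,e(k)^2=\sigma^2\mathbf E\,u(k)^2,\qquad \mathbf E\,n(k)^2=\sigma^2\varepsilon^2\sum_{i\in M}\mathbf E\,u(k-i)^2. \tag{5}$$

**Remark 1.** Each error $e(k)$ returns as a large echo after $\tau$ steps. A controller that reads $e(k)$ at once can offset the echo cheaply, since $\Lambda a^{-\tau}=\delta$. A transmission at time $k-i$ with $i\in M$ masks this reading by $n(k)$, and part of the echo then arrives unpredicted.

## 3 Mean-square stabilization limit

Write $C(\sigma)=\frac12\log(1+\sigma^{-2})$ for the white-noise limit. Transmitting only on an $M$-free set gives the following result.

**Lemma 2.** *If $\alpha(M)C(\sigma)\ge\log a+2\delta$, then one periodic linear controller, using $x$ alone, stabilizes the plant for every distribution of $\Delta_M$.*

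**Proof.** See Appendix B.

The converse is harder. A controller may transmit at every instant, with amplitudes of very different sizes that depend on the observations. The proof extracts an $M$-free set from any such strategy and shows that the remaining transmissions give almost no benefit.

**Lemma 3.** *Consider the noise $\Delta_M$. Let $\nu\ge1/L$ and $\nu C(\sigma)\le\log a-2\delta$.*

*i) If the noise is Gaussian and every $M$-free set is $\nu$-sparse, then no causal controller stabilizes the plant.*

*ii) If every $q$-periodic $M$-free subset of $\mathbb Z$ is $\nu$-sparse, then no $q$-periodic linear controller stabilizes the plant, whatever the distribution of the noise.*

**Proof.** See Appendix C.

The first main result follows.

**Theorem 1.** *Consider the plant (1) with the noise $\Delta_M$ defined by (2) and (3).*

*i) If $\alpha(M)C(\sigma)\ge\log a+2\delta$, a periodic linear controller stabilizes the plant.*

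*ii) If $\alpha(M)C(\sigma)\le\log a-2\delta$ and the noise is Gaussian, no causal controller stabilizes the plant.*

*iii) An LTI controller that is mean-square stabilizing in the sense of [1], which includes internal stability of the nominal loop, exists only if*

$$(a^2-1)\,\sigma^2(\Lambda-1)^2<1 .$$

**Proof.** The first two statements are Lemma 2 and Lemma 3 i) with $\nu=\alpha(M)$.

For the third, let $G_{ud}$ be the nominal transfer function from $d=u_d-u$ to $u$, and let $\Phi$ be the spectral factor of the noise. By [1, Lemma 2], mean-square stability requires $\|G_{ud}\Phi\|_2<1$. On the unit circle,

$$|\Phi(z)|^2=\sigma^2\big(|1+\Lambda z^{-\tau}|^2+|M|\varepsilon^2\big)\ge\sigma^2(\Lambda-1)^2 .$$

The transfer function $(1+G_{ud})/(z-a)$ from $d$ to $x$ is stable, so $G_{ud}(a)=-1$. Since $G_{ud}$ is strictly proper, the Cauchy–Schwarz inequality gives $\|G_{ud}\|_2^2\ge a^2-1$. ∎

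**Remark 2.** Any sufficiently large $\tau$ is allowed in (2). Statements i) and ii) do not depend on this choice, whereas iii) forces $\sigma=O(a^{-\tau})$. Thus the loss from the LTI restriction grows exponentially with the horizon, even for fixed $a$, $M$ and $\delta$.

## 4 Applications to computational complexity

### 4.1 Sets with missing differences

Let $\Psi(\chi,\chi')$ be a formula in conjunctive normal form with $m\ge2$ nonempty clauses, where $\chi,\chi'\in\{0,1\}^r$. A *path* is a sequence $\chi^0,\chi^1,\dots$ in which every $\Psi(\chi^t,\chi^{t+1})$ is true. Deciding whether an infinite path exists is PSPACE-complete [18].

**Lemma 4.** *There is a number $Q_0$, polynomial in the size of $\Psi$, with the following property. For every even $Q\ge Q_0$, one can compute in time polynomial in $Q$ a set $M\subseteq\{1,\dots,L-1\}$, where $L=(2m-\frac12)Q$, such that the statements below hold with*

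$$\nu_N=\frac1{Q\,(1+1/(2N))}.$$

*i) If an infinite path exists, then $\alpha(M)\ge1/Q$.*

*ii) If no path has $t$ steps, then every $M$-free set is $\nu_N$-sparse for $N=(t+1)m$.*

*iii) If no periodic path has period less than $N$, then every $q$-periodic $M$-free set with $q<NQ$ is $\nu_N$-sparse.*

**Proof.** See Appendix D.

A path with $2^r$ steps repeats a state and therefore yields an infinite path. This gives the following corollary.

**Corollary 1.** *Deciding whether $\alpha(M)\ge1/Q$ is PSPACE-hard, even when $M$ and $Q$ are written in unary.*

### 4.2 Stabilizability, noise margin and controller period

An instance of the control problem is the full covariance matrix $\beta$, with rational entries written in binary.

**Theorem 2.** *Fix $a=2$ and $\mu=(1,0,\dots,0)$. Restrict $\beta$ to be diagonal except for $\beta_{0\tau}=\beta_{\tau0}$, and let Assumption 1 hold.*

*i) It is PSPACE-hard to distinguish the following two cases:*

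- *one periodic linear controller stabilizes the plant for every noise with these moments;*
- *no causal controller stabilizes the plant for the Gaussian noise with these moments.*

*ii) For every fixed $\gamma<1$, it is NP-hard to approximate the noise margin within a factor $2^{\tau^\gamma}$.*

*iii) There are a constant $c>0$ and instances with arbitrarily large $\tau$ for which stabilizing periodic linear controllers exist, but all of them have period at least $2^{\tau^c}$.*

**Proof.** Given $\Psi$, $Q$ and a positive integer $N$, take $M$ and $L$ from Lemma 4, and note that $\nu_N\ge1/L$. Let $\delta=2^{-j}$ be the largest power of two not exceeding $1/(32N)$, and put $\tau=9jL$. Then (2) holds, because $j\ge5$, $L\ge2$ and

$$2+2\log_2L+(j+11)L+6j\le(4j+13)L\le9jL .$$

Define $\sigma_0$ by $1+\sigma_0^{-2}=(4+32\delta)^Q$. The covariance of $\Delta_M$ at level $\sigma_0$, or at level 1, is rational and computable in time polynomial in $Q$ and $\log N$. Since $\log2-2\delta>0.6$ and $6\delta<0.2/N$,

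$$Q(\log2+2\delta)\le C(\sigma_0)\le Q(\log2+4\delta)\le\frac{\log2-2\delta}{\nu_N}-\frac{Q}{10N}. \tag{6}$$

If an infinite path exists, then Lemma 4 i), Lemma 2 and (6) give a periodic linear controller that stabilizes at level $\sigma_0$ for every distribution.

For i), take the smallest admissible $Q$, the level $\sigma_0$, and $N=(2^r+1)m$. If no infinite path exists, then no path has $2^r$ steps. Lemma 4 ii), Lemma 3 i) and (6) then exclude every causal controller under Gaussian noise.

For ii), let $\Psi$ be an ordinary satisfiability instance, not involving $\chi'$. Take $N=2m$, and let $\beta$ be the covariance at level 1. If $\Psi$ is satisfiable, the margin is at least $\sigma_0$. Otherwise no path has one step. By Lemma 4 ii), Lemma 3 i) and (6), every stabilizable level $\sigma$ then satisfies $C(\sigma)>C(\sigma_0)+Q/(20m)$. As $\sigma^{-2}=e^{2C(\sigma)}-1$, the margin is at most $\sigma_0e^{-Q/(20m)}$.

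Here $\tau=O(Qm\log m)$. Taking $Q$ to be a sufficiently large fixed polynomial in the size of $\Psi$ makes $e^{Q/(20m)}>2^{2\tau^\gamma}$. The approximation would therefore decide satisfiability.

For iii), let $\Psi$ express $\chi'=\chi+1\pmod{2^r}$. It says that a bit flips exactly when all lower bits equal one, which takes $O(r^2)$ clauses. An infinite path exists, and every periodic path has period at least $2^r$. Take $N=2^r$, the smallest admissible $Q$, and the level $\sigma_0$. Lemma 4 iii), Lemma 3 ii) and (6) exclude every period $q<2^rQ$, while $\tau$ is polynomial in $r$. ∎

**Remark 3.** The theorem is sharp in two respects. First, Lemma 1 i) determines the margin within a factor $2^{\tau+1}$ whenever it is finite, so the exponent 1 in ii) is the threshold. Second, if the one correlated pair is removed, Lemma 1 ii) decides the Gaussian problem by a single inequality, and an LTI controller suffices.

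## 5 Numerical example

Let $a=2$, $M=\{1\}$ and $L=2$, so that $\alpha(M)=1/2$. Write $\Gamma=\sigma^{-2}$. The choice $\delta=2^{-7}$, $\tau=82$ satisfies (2), and Theorem 1 gives the following values.

| Controller class | Result for Gaussian $\Delta_M$ |
|---|---|
| Periodic linear | Stabilizable if $\Gamma\ge16.04$ |
| All causal | Not stabilizable if $\Gamma\le14.03$ |
| LTI, as in [1] | Not stabilizable if $\Gamma\le2^{151}$ |

A gap also appears with moderate gains that do not satisfy (2). Keep $a$ and $M$, and take $\tau=5$, $\varepsilon=1$, $\Lambda=8$ in (3). Apply $u(k)=-2p(k)$ at even $k$ and $u(k)=0$ at odd $k$, where

$$p(k)=x(k)+8\sum_{l=k-5}^{k-1}2^{k-l-6}e(l).$$

Interference and echoes then arrive only at odd instants, so $e(k)$ is known once $y(k+1)$ is measured. For even $k$,

$$p(k+2)=\tfrac52e(k)+n(k+1)+2w(k)+w(k+1).$$

Hence $\mathbf E\,p(k+2)^2=29\sigma^2\,\mathbf E\,p(k)^2+5$. This 2-periodic controller stabilizes for $\Gamma>29$. By the proof of Theorem 1 iii), an LTI controller needs $\Gamma>147$.

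## 6 Conclusion

For a first-order plant, one correlated pair of gains can turn mean-square stabilization into a scheduling problem governed by Motzkin's density. Periodic control then tolerates exponentially more noise than the LTI design of [1]. For Gaussian noise, the resulting limit is PSPACE-hard to decide, so no efficiently checkable Riccati or matrix inequality condition characterizes it unless P = PSPACE.

The hard instances use gains of exponential magnitude and polynomial bit length. The converse for nonlinear controllers uses Gaussianity, and no claim is made for discrete noises such as the random-delay channel of [1]. Whether the general Gaussian problem belongs to PSPACE is not settled here.

## Appendix A. Proof of Lemma 1

i) Let $g(k)=\sum_ia^{-i}\omega(k+i,k)$, which has mean $H$ and variance $v$. Define

$$p(k)=x(k)+\sum_{l<k}\ \sum_{i=k-l}^{\tau}a^{k-l-i-1}\omega(l+i,l)u(l).$$

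Then $p(k+1)=ap(k)+g(k)u(k)+w(k)$, where $g(k)$, $w(k)$ and the pair $(p(k),u(k))$ are independent. Minimizing over $u(k)$ gives

$$\mathbf E\,p(k+1)^2\ge\frac{a^2v}{v+H^2}\,\mathbf E\,p(k)^2+1 .$$

Stability would make $\mathbf E\,p(k)^2$ bounded, which is impossible if $(a^2-1)v\ge H^2$.

Conversely, apply $u=-aHx/(v+H^2)$ at multiples of $\tau+1$, and $u=0$ otherwise. At those multiples $p=x$. Over one period, $\mathbf E\,x^2$ is multiplied by $a^{2\tau+2}v/(v+H^2)$ and increased by a constant. The factor is less than one under the stated condition.

ii) Define $p$ with $\mu_i$ in place of $\omega(l+i,l)$, and put $\bar v=\sum_i\beta_{ii}$. Independence of all the gains gives

$$\mathbf E\,p(k+1)^2=\mathbf E\,(ap(k)+Hu(k))^2+\sum_i\beta_{ii}\mathbf E\,u(k-i)^2+1 .$$

Under the LTI law $u=-aHp/(\bar v+H^2)$, this is a recursion for $\mathbf E\,p^2$ whose nonnegative coefficients sum to $a^2\bar v/(\bar v+H^2)$. Its solution is bounded if $(a^2-1)\bar v<H^2$.

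Otherwise, for any controller, the quantity $V_k=\mathbf E\,p(k)^2+\sum_{l<k}\sum_{i\ge k-l}\beta_{ii}\mathbf E\,u(l)^2$ satisfies

$$V_{k+1}=V_k+1+\mathbf E\{(ap(k)+Hu(k))^2+\bar vu(k)^2-p(k)^2\}\ge V_k+1 .$$

This excludes stability. ∎

## Appendix B. Proof of Lemma 2

Write $\alpha=\alpha(M)$, and put

$$v=(1+\delta)^2\sigma^2,\qquad \theta=\max\{v/(1+v),\ a^{-3/\alpha}\}<1 .$$

Since $v/(1+v)\le(1+\delta)^2e^{-2C(\sigma)}$, $\alpha\le1$ and $1+\delta<a$, we have

$$a^2(1+\delta)\theta^\alpha<1,\qquad \theta^\alpha\ge a^{-3},\qquad v\le\theta/(1-\theta). \tag{7}$$

Choose an $M$-free set $S\subseteq[0,N)$ with $|S|\ge\alpha N$, and let $q=N+\tau$. On $[0,q)$, the controller is

$$
\begin{aligned}
\hat e(l)&=1_S(l)\big[x(l+1)-ax(l)-u(l)-\Lambda\hat e(l-\tau)\big],\\
p(k)&=x(k)+\Lambda\sum_{l=k-\tau}^{k-1}a^{k-l-\tau-1}\hat e(l),\\
u(k)&=-1_S(k)\,a(1-\theta)\,p(k).
\end{aligned}
$$

It clears its memory and restarts at every multiple of $q$. No input from one period affects $u_d$ in the next, and the formula for $p$ gives $p(q)=x(q)$. It therefore suffices to study one period, with a square-integrable initial state independent of the noise of that period.

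First let $w=0$. Since $S$ is $M$-free, $n(k)=0$ for $k\in S$. Induction in (4) gives $\hat e=e$, and hence

$$p(k+1)=ap(k)+u(k)+(1+\delta)e(k)+n(k).$$

Thus $p(k)$ is a linear combination of $x(0)$ and of $e(l),n(l)$ with $l<k$. Put $m_k=\mathbf E\,p(k)^2$. By (7), $\sigma^2\mathbf E\,u(l)^2\le a^2m_l$. Orthogonality, (5) and (7) now give

$$
\begin{aligned}
m_{k+1}&=a^2[\theta^2+v(1-\theta)^2]\,m_k\le a^2\theta m_k &&(k\in S),\\
m_{k+1}&\le a^2m_k+a^2\varepsilon^2\sum_{i\in M,\ i\le k}m_{k-i} &&(k\notin S).
\end{aligned}
$$

Let $\bar m_k=[a^2(1+\delta)]^k\,\theta^{|S\cap[0,k)|}\,m_0$. Since $S$ is $\alpha$-sparse, every $i\in M$ with $i\le k$ satisfies

$$\bar m_{k-i}\le\theta^{-2\alpha L}\bar m_k\le a^{6L}\bar m_k .$$

As $\varepsilon^2La^{6L}\le\delta$, induction gives $m_k\le\bar m_k$. In particular,

$$\mathbf E\,x(q)^2\le[a^2(1+\delta)]^{N+\tau}\theta^{\alpha N}\,\mathbf E\,x(0)^2 .$$

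By (7), we may fix $N$ so large that this factor is at most $1/4$.

Now restore $w$. For fixed $\Delta$, the loop is linear in $(x(0),w)$. By induction using (5), every signal within the period has $L^2$ norm at most a constant times $1+\|x(0)\|_{L^2}$. Superposition gives $\|x(q)\|_{L^2}\le\frac12\|x(0)\|_{L^2}+\text{const}$. Iterating over periods proves stability. Only the first two moments of the noise were used. ∎

## Appendix C. Proof of Lemma 3

Suppose that a stabilizing controller exists. Steps 1 and 2 treat both cases together.

**Step 1: the unpredictable part of the echo.** In case i), take $w$ Gaussian and put $s_k=u(k)^2$. In case ii), put $s_k=\mathbf E\,u(k)^2$. With the convention $0/0=0$, define

$$J_k=\varepsilon^2\sum_{i\in M}s_{k-i},\qquad \kappa_k=\frac{s_k}{s_k+J_k},\qquad h_k=\kappa_kJ_k .$$

Then $h_k\le s_k$, and

$$h_k\ge\tfrac12\min\{s_k,J_k\}\ge\tfrac12\varepsilon^2\min\{s_k,s_{k-i}\}\qquad(i\in M). \tag{8}$$

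Let $o(k)=e(k)+n(k)$ and $\rho(k)=e(k)-\kappa_ko(k)$, and set

$$p(k)=x(k)+\Lambda\sum_{l=k-\tau}^{k-1}a^{k-l-\tau-1}\kappa_l\,o(l).$$

Equation (4) becomes

$$p(k+1)=ap(k)+u(k)+w(k)+(1+\delta\kappa_k)o(k)+\Lambda\rho(k-\tau). \tag{9}$$

Consider case i). The variables $w(k)$, $\xi(k)$ and $\eta_i(k-i)$, $i\in M$, first enter the plant at time $k$. They are independent of the seed and of all variables that entered earlier. Conditionally on the latter, $o(k)$ and $\rho(k)$ are independent centered normal variables with variances $\sigma^2(s_k+J_k)$ and $\sigma^2h_k$. Write

$$o(k)=\sigma\sqrt{s_k+J_k}\,\zeta(k),\qquad \rho(k)=\sigma\sqrt{h_k}\,\zeta'(k),$$

using an auxiliary independent normal variable when a coefficient vanishes. Then all $w(k),\zeta(k),\zeta'(k)$ are independent standard normal variables, independent of the seed.

Let $\mathcal F_k$ be generated by the seed, by $w(l)$ and $\zeta(l)$ for $l<k$, and by $\zeta'(l)$ for $l<k-\tau$. By induction in (4), $x(k)$, $u(k)$ and $p(k)$ are $\mathcal F_k$-measurable. The variables $w(k),\zeta(k),\zeta'(k-\tau)$ are independent of $\mathcal F_k$. Hence $p(k+1)$ is conditionally normal given $\mathcal F_k$. With $P_k=p(k)^2$ and $\mathbf E_k=\mathbf E\{\cdot\mid\mathcal F_k\}$, equation (9) gives

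$$\mathbf E_kP_{k+1}\ge(a\sqrt{P_k}-\sqrt{s_k})^2+\sigma^2s_k+\Lambda^2\sigma^2h_{k-\tau}+1. \tag{10}$$

Consider case ii). By (5), all $w(k),o(k),\rho(k)$ are pairwise orthogonal, with the variances stated above. Since the controller is linear, $u(k)$ and $p(k)$ lie in the span of $w(l),o(l),\rho(l-\tau)$, $l<k$. Thus (9) and the triangle inequality give (10) with $P_k=\mathbf E\,p(k)^2$. In this case all quantities in (10) are deterministic, and we take $\mathcal F_k$ trivial.

**Step 2: a drift inequality.** Put

$$\lambda=(1-\delta)^{-2},\qquad \theta=[a^2(1-\delta)^3]^{-1/\nu},\qquad B=4(2/\delta)^La^{2L}(\delta\varepsilon)^{-2}.$$

Since $(1-\delta)^3\ge e^{-4\delta}$, the hypothesis gives $\theta\le\sigma^2/(1+\sigma^2)$. Also $\theta^{-\nu}\le a^2$, so $\sigma^2\ge\theta\ge a^{-2L}$. From $\lambda\le a$ and (2),

$$\lambda^{-\tau}\Lambda^2\sigma^2\ge\delta^2a^{\tau-2L}\ge B. \tag{11}$$

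Let $S$ be any $\nu$-sparse set, possibly random, with $\{k\in S\}\in\mathcal F_k$. Define

$$b_k=\max_{0\le l\le k}\big(|S\cap[l,k)|-\nu(k-l)\big).$$

Then $0\le b_k\le\nu L$ and $b_{k+1}\ge b_k+1_S(k)-\nu$. In particular, $1\le\theta^{-b_k}\le a^{2L}$. Set

$$V_k=\theta^{-b_k}P_k+\Pi_k,\qquad \Pi_k=\Lambda^2\sigma^2\sum_{l=k-\tau}^{k-1}\lambda^{k-l-\tau-1}h_l .$$

Stability implies $\sup_k\mathbf E\,V_k<\infty$.

Both $b_{k+1}$ and $\Pi_{k+1}$ are $\mathcal F_k$-measurable. By (11),

$$\Pi_{k+1}\ge\lambda\Pi_k-\Lambda^2\sigma^2h_{k-\tau}+Bh_k .$$

Use the following lower bounds in (10):

$$
(a\sqrt{P_k}-\sqrt{s_k})^2+\sigma^2s_k\ge
\begin{cases}
a^2\theta P_k,&k\in S,\\
(1-\delta)a^2P_k-s_k/\delta,&k\notin S.
\end{cases}
$$

The first follows by minimizing over $s_k$, and the second from $2a\sqrt{P_ks_k}\le\delta a^2P_k+s_k/\delta$. Since $(1-\delta)a^2\theta^\nu=\lambda$, we obtain

$$\mathbf E_kV_{k+1}\ge1+\lambda V_k+Bh_k-\delta^{-1}a^{2L}s_k\,(1-1_S(k)). \tag{12}$$

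**Step 3: proof of i).** Define $S$ and a minorant $Z_k$ of $V_k$ by a joint recursion. Let $0\notin S$, and put

$$Z_1=V_1,\qquad Z_{k+1}=\min\{V_{k+1},\,2Z_k/\delta\}.$$

Call a time $k\ge1$ *active* if $s_k>\delta^2a^{-2L}Z_k$. Put $k$ in $S$ if it is active and no $k-i$ with $i\in M$ is active. This is well defined, because $V_k$ depends on $S$ only through $S\cap[0,k)$. The set $S$ is adapted and $M$-free, hence $\nu$-sparse. Also $Z_k>0$ almost surely, since $p(k)$ has a density for $k\ge1$.

We claim that

$$\mathbf E_kV_{k+1}\ge(1+\delta)Z_k\qquad(k\ge1). \tag{13}$$

If $k\in S$ or $k$ is inactive, then (12) gives $\mathbf E_kV_{k+1}\ge(\lambda-\delta)Z_k$, and $\lambda\ge1+2\delta$. Otherwise both $k$ and some $k-i$ with $i\in M$ are active. Since $Z_{k-i}\ge(\delta/2)^LZ_k$, the definition of $V_{k+1}$ together with (11) and (8) gives

$$V_{k+1}\ge Bh_k\ge\tfrac12B\varepsilon^2\delta^2a^{-2L}(\delta/2)^LZ_k=2Z_k .$$

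This proves (13).

Given $\mathcal F_k$, the variable $V_{k+1}$ is the square of a normal variable plus a nonnegative constant. Hence $\mathbf E_kV_{k+1}^2\le3(\mathbf E_kV_{k+1})^2$. Let

$$X=(1+\delta)Z_k\,\frac{V_{k+1}}{\mathbf E_kV_{k+1}},$$

so that $X\le V_{k+1}$ by (13). The inequality $\min\{X,t\}\ge X-X^2/(4t)$, with $t=2Z_k/\delta$, yields

$$\mathbf E_kZ_{k+1}\ge\Big[1+\delta-\tfrac38\delta(1+\delta)^2\Big]Z_k\ge(1+\delta/2)Z_k .$$

Thus $\mathbf E\,V_k\ge\mathbf E\,Z_k\to\infty$, a contradiction.

**Step 4: proof of ii).** By linearity, $u(k)=\sum_{l=0}^{k-1}c(k,l)w(l)$ with coefficients that depend only on $\Delta$. Hence $s_k=\sum_l\mathbf E\,c(k,l)^2$. The coefficients $c(k+q,l+q)$ and $c(k,l)$ have the same distribution, so $s_{k+q}\ge s_k$. Being bounded, $s_k$ approaches a $q$-periodic sequence $\bar s_k$. By continuity, $h_k$ approaches the corresponding periodic sequence $\bar h_k$.

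Let

$$S=\{k\in\mathbb Z:\ \bar s_k>\bar s_{k-i}\text{ and }\bar s_k>\bar s_{k+i}\text{ for all }i\in M\}.$$

This set is $q$-periodic and $M$-free, hence $\nu$-sparse. If $k\notin S$, then (8), applied at $k$ or at some $k+i$ with $i\in M$, gives $\bar s_k\le2\varepsilon^{-2}\sum_{i=0}^{L-1}\bar h_{k+i}$. Summing over one period,

$$\delta^{-1}a^{2L}\sum_{k\notin S}\bar s_k\le2L\delta^{-1}a^{2L}\varepsilon^{-2}\sum_k\bar h_k\le B\sum_k\bar h_k .$$

The sum of the last two terms of (12) therefore has nonnegative long-run average. Summing (12) gives $\liminf_kV_k/k\ge1$, a contradiction. ∎

## Appendix D. Proof of Lemma 4

**Step 1: paths as words.** Number the clauses $0,\dots,m-1$. A *letter* consists of a phase $\phi\in\mathbb Z_{2m}$ and a literal of clause $\phi\bmod m$.

For $1\le\ell<2m$, let $R_\ell$ consist of the pairs of letters with phases $\phi$ and $\phi+\ell$ whose literals do not contradict each other. Here the first literal is read in $\Psi(\chi^0,\chi^1)$, and the second in $\Psi(\chi^j,\chi^{j+1})$ with $j=\lfloor((\phi\bmod m)+\ell)/m\rfloor$. Related letters have different phases and are therefore distinct.

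A word $(c_t)$ is *admissible* if $(c_t,c_{t+\ell})\in R_\ell$ whenever both letters are present. Clauses at distance $2m$ or more share no variable. An admissible word is thus a consistent choice of one true literal from each of a sequence of consecutive clauses. This has three consequences:

- An infinite path gives an infinite admissible word.
- An admissible word of length $(t+1)m$ covers $t$ complete consecutive copies of $\Psi$, and so gives a path with $t$ steps.
- An admissible word of period $t$ has $m\mid t$ and gives a path of period $t/m$, by setting the unassigned variables to zero.

**Step 2: the set $M$.** Number the letters $1,\dots,W$, and let

$$f(c)=\sum_{j=1}^4c^j\,(5W^4)^{j-1}.$$

The base-$5W^4$ digits of a sum of four values of $f$ are the first four power sums of the letters. By Newton's identities, such a sum determines the multiset of letters. The same follows for sums of two or three values.

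Let $F=\max f$ and $Q_0=8F$. Define

$$A_\ell=\{\ell Q+f(c')-f(c):(c,c')\in R_\ell\},\qquad M=\{1,\dots,L-1\}\setminus\bigcup_{\ell=1}^{2m-1}A_\ell .$$

If $(c_t)$ is an infinite admissible word, consider the set $\{tQ+f(c_t)\}$. Its differences at index distance $\ell<2m$ lie in $A_\ell$, and all others exceed $L$. The set is therefore $M$-free, which proves i).

**Step 3: rigidity.** Let $S$ be $M$-free. A gap between consecutive points either lies in $A_1$ and is called *short*, or exceeds $2Q-F$ and is called *long*. A *run* is a maximal sequence of points joined by short gaps.

Each short gap determines a unique pair $(c,c')\in R_1$, called its *arc*, with tail $c$ and head $c'$. A sum of $\ell\in\{2,3\}$ consecutive short gaps is less than $L$ and is within $3F$ of $\ell Q$. It must therefore lie in $A_\ell$.

For consecutive arcs $(c_1,c_2)$ and $(c_3,c_4)$, this gives an equality of multisets

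$$\{c_2,c_4,c\}=\{c_1,c_3,c'\}$$

for some letters $c,c'$. At least one of $c_2,c_4$ must equal one of $c_1,c_3$. Since $c_2\ne c_1$ and $c_4\ne c_3$, either $c_2=c_3$ (a *forward* junction) or $c_4=c_1$ (a *backward* junction). The phase of the tail increases by one in the first case and decreases by one in the second. The two cases are exclusive because $2m\ge4$.

Two successive junctions have the same type. Otherwise, three consecutive arcs would have tail phases $\phi,\phi\pm1,\phi$. The multisets of tail phases and of head phases would then share only one element. But the three gaps sum to an element of $A_3$, so the three heads plus one letter form the same multiset as the three tails plus one letter. This forces at least two shared elements.

After reflecting the run if necessary, all its junctions are forward. Its arcs then form a word $(c_t)$, and its points are a translate of $tQ+f(c_t)$. For $\ell<2m$, the difference $\ell Q+f(c_{t+\ell})-f(c_t)$ is less than $L$, so it lies in $A_\ell$. Uniqueness of sums of two values of $f$ gives $(c_t,c_{t+\ell})\in R_\ell$. Thus every run, up to reflection, encodes an admissible word with one letter per point.

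**Step 4: counting.** A finite run of $j$ points, together with a following long gap, has length at least

$$(j-1)Q-F+(2Q-F)\ge jQ+Q/2. \tag{14}$$

If all runs have at most $N$ points, this length is at least $j/\nu_N$. Apply this to the runs of $S\cap I$, appending a gap $2Q$ to the last one. The result is

$$|S\cap I|/\nu_N\le|I|+2Q\le|I|+L,$$

so $S$ is $\nu_N$-sparse.

Under the hypothesis of ii), Steps 1 and 3 show that every run has fewer than $(t+1)m$ points. This proves ii).

For iii), let $S$ be nonempty and $q$-periodic with $q<NQ$, and let it have $t$ points per period. If $S$ had no long gap, it would encode an admissible word of period $t$, with $q=tQ$. This would give a path of period $t/m<N$, contrary to the hypothesis. Hence every period contains a long gap, and each run together with its following gap has length at most $q$. By (14), every run has fewer than $N$ points, so $S$ is $\nu_N$-sparse. ∎
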